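# Learning Admissible Heuristics for A\* from Scratch: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* finds optimal paths when its heuristic is admissible. Existing generalization bounds for admissibility assume optimally solved training instances, which come from a pattern database or an optimal solver. We remove this assumption: our learner sees only the goal and the moves. Suppose a class of pseudo-dimension $d$ contains an admissible heuristic that confines A\* to $T$ states. Using a supervised fitting oracle, we learn a heuristic with which A\* is optimal on all but an $\varepsilon$ fraction of start states and expands at most $(1+\varepsilon)T$ states. Training takes $dT$ expansions, times a polynomial in the degree, the solution depth, $1/\varepsilon$ and a *congestion* parameter. The size of the graph does not otherwise enter. For uniform start states, the congestion is below $1700$ on Rubik's Cube and polylogarithmic on Ramanujan graphs. We prove that the product $dT$ is optimal and that the dependence on congestion is unavoidable. We also prove that perfect admissibility can cost almost as much as enumerating the graph.

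## 1 Introduction

The optimality of A\* (Hart et al., 1968) rests on a heuristic that never exceeds the true cost-to-go $h^*$. For puzzles such as Rubik's Cube, these heuristics usually come from pattern databases (PDBs), which store $h^*$ for every state of an abstract graph. The need to enumerate that graph limits their strength. Learned heuristics could pass this limit, if they could be trusted not to overestimate.

Futuhi & Sturtevant (2026) showed that small networks can represent Rubik's Cube PDBs with very few overestimates. Building on Sakaue & Oki (2022), they also bounded the number of samples needed for admissibility to generalize. Both results start from solved data: the networks are trained on a complete PDB, and the bound involves $h-h^*$ along optimal paths. Methods that generate their own data (Jabbari Arfaee et al., 2011; Agostinelli et al., 2019) reach much larger graphs, but have no such guarantee. This leaves a basic question: *Can a strong, nearly admissible heuristic be learned for a graph that we can neither enumerate nor solve, and at what cost?*

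We answer this question in two parts. First, we give a learner that competes with every admissible heuristic in its class, instance by instance. Up to polynomial factors, training costs as much as $d$ searches with the heuristic that the learner is trying to find. The theorem holds in every unit-cost graph, and it excludes only start states whose optimal path meets a small exceptional set. The same method fits a single network to a PDB that is never built, and tests a given heuristic for admissibility without ground truth. To our knowledge, these are the first guarantees of this kind that assume neither solved instances nor a sampler that covers the optimal paths.

Second, we prove lower bounds. The cost of $d$ searches cannot be avoided, and it must grow with the congestion of optimal paths. Our learner also makes two concessions: it overestimates on a few states, and it outputs a maximum of several hypotheses. Removing either one can raise the training cost exponentially.

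## 2 Background

Let $G=(V,E)$ be a directed graph with unit edge costs and a finite goal set $\Gamma$, usually a single state. Each state has ordered lists of at most $b\ge2$ successors and at most $b$ predecessors. We write $h^*(v)$ for the distance from $v$ to $\Gamma$, and set
$$S_t=\{v:h^*(v)=t\},\qquad B_t=\{v:h^*(v)\le t\}.$$
Start states lie in $B_D$ for a given depth $D$. The *canonical path* $P(x)$ is the optimal path from $x$ that always moves to the first successor closer to $\Gamma$. A *heuristic* is a map $h:V\to\{0,1,2,\dots\}$ that vanishes on $\Gamma$. It is *admissible* if $h\le h^*$. We never assume consistency.

**Assumption 1 (Access to the graph).** The learner can recognize goals and draw a uniformly random goal. It can *expand* any state it has seen, which reveals that state's successors and predecessors. It has no other access to $G$.

**Performance measure.** A walk $v_0,\dots,v_j$ is *$c$-bounded* for $h$ if $i+h(v_i)\le c$ for all $i$ (Dechter & Pearl, 1985). The *layer* $A_j(h,x,c)$ is the set of endpoints of $c$-bounded walks of length $j$ from $x$. Layers can only shrink when $h$ increases. We measure search effort by the size of the *contour*
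$$R(h,x)=\bigcup_j A_j\bigl(h,x,h^*(x)\bigr).$$
For consistent $h$, this is the familiar set of states whose $f$-cost is at most the optimal cost.

**Lemma 1.** *If $h\le h^*$ on $P(x)$, then A\* with reopening returns an optimal path from $x$ under any tie-breaking rule. It expands only states of $R(h,x)$, each at most $h^*(x)+1$ times.*

**Preliminaries for Sample Complexity Analysis.** A heuristic $h$ *cuts* the pair $(v,t)$ if $h(v)>t$. The pseudo-dimension of a class $\mathcal H$ is the VC dimension of the sets of pairs cut by its members. We assume that it is at most $d$, with $d\ge1$, and that $\mathcal H$ has an admissible member, such as the zero function. We use two standard bounds (Blumer et al., 1989; Anthony & Bartlett, 1999).

**Proposition 1.** *Fix a distribution and a family of sets of VC dimension at most $d$. Each statement below holds with probability at least $1-\delta$ over an i.i.d. sample.*

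1. *A sample of size $m_0=O\bigl((d\log\frac2\xi+\log\frac1\delta)/\xi\bigr)$ meets every set of probability greater than $\xi$.*
2. *In a sample of size $m_1=O\bigl((d+\log\frac1\delta)/\gamma^2\bigr)$, the frequency of every set is within $\gamma$ of its probability.*

**Assumption 2 (Fitting oracle).** Given lists of pairs $Z$ and $Q$, the oracle $\mathrm{Fit}(Z,Q)$ returns a member of $\mathcal H$ that cuts no pair of $Z$ and, subject to this, as many pairs of $Q$ as possible.

This is a finite-sample form of the problem posed by Futuhi & Sturtevant (2026): maximize heuristic values subject to upper bounds. The oracle sees only the two lists and cannot query the graph.

All proofs, and a discussion of related work, appear in the appendix.

## 3 Sample Complexity Analysis

Since the learner produces its own samples, we measure its cost in expansions. Call a set $X$ of states *$\eta$-thin* if $|X\cap S_t|\le\eta|B_t|$ for every $t\le D$.

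**Theorem 1.** *Given $D,T\ge1$ and $\varepsilon,\eta,\delta\in(0,1)$, Algorithm 1 makes*
$$T\,\bigl(d+\log\tfrac1\delta\bigr)\cdot\mathrm{poly}(b,D,1/\varepsilon,1/\eta)$$
*expansions and at most $J=\mathrm{poly}(b,D,1/\varepsilon,1/\eta)$ calls to $\mathrm{Fit}$. Its output $\hat h$ is a maximum of at most $J$ functions $\min(h,k)$ with $h\in\mathcal H$ and $k\le D$.*

*With probability at least $1-\delta$, the following holds for all admissible $h^\circ\in\mathcal H$ simultaneously. There is an $\eta$-thin set $X$ such that every $x\in B_D$ with $|R(h^\circ,x)|\le T$ and $P(x)\cap X=\emptyset$ satisfies*
$$\hat h\le h^*\ \text{ on }P(x)\qquad\text{and}\qquad |R(\hat h,x)\setminus R(h^\circ,x)|\le\varepsilon\,|R(h^\circ,x)|.$$

**Remarks on Theorem 1.** The class need not contain or approximate $h^*$, and the learner is not told which members are admissible. The number $J$ is independent of $d$ and $T$. One may also take $h^\circ$ to be a maximum of $r$ admissible members, as is usual with PDBs. The set $X$ is then $r\eta$-thin.

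### 3.1 Upper bounds for random start states

A thin set matters only if many optimal paths pass through it. Define the *congestion* of a distribution $\rho$ on $B_D$ as
$$\max_{t\le D}\ \max_{v\in S_t}\ |B_t|\cdot\Pr_{x\sim\rho}[v\in P(x)].$$
If the congestion is at most $\kappa$ and $X$ is $\eta$-thin, a union bound gives
$$\Pr_{x\sim\rho}[P(x)\cap X\neq\emptyset]\le(D+1)\,\eta\,\kappa.\tag{1}$$
Taking $\eta=\varepsilon/((D+1)\kappa)$ and applying Lemma 1 yields the following.

**Corollary 1.** *After $T(d+\log\frac1\delta)\cdot\mathrm{poly}(b,D,\kappa,1/\varepsilon)$ expansions, the following holds with probability at least $1-\delta$, for every admissible $h^\circ\in\mathcal H$ and every $\rho$ of congestion at most $\kappa$. Outside a set of $\rho$-probability at most $\varepsilon$, A\* with $\hat h$ solves every $x$ with $|R(h^\circ,x)|\le T$ optimally and expands at most $(1+\varepsilon)|R(h^\circ,x)|$ distinct states.*

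The learner needs no samples from $\rho$. The congestion can be bounded by counting. Let $\beta_r$ be the largest number of states that can reach a single state within $r$ moves, and put $\bar\kappa=\max_t|B_t|\,\beta_{D-t}/|B_D|$.

**Proposition 2.** *The uniform distribution on $B_D$ has congestion at most $\bar\kappa$, and under it $\mathbb E|R(h^*,x)|\le(D+1)\bar\kappa$. Moreover:*

1. *For Rubik's Cube with its 18 face turns and $D=20$, the set $B_D$ contains all $4.3\times10^{19}$ states, and $\bar\kappa<1700$.*
2. *For Ramanujan graphs with $n$ vertices, fixed degree $b\ge3$ and one goal, some $D=O(\log n)$ gives $|B_D|=(1-o(1))n$ and $\bar\kappa=O(\log^3n)$.*

### 3.2 Sample complexity for a single neural network

Futuhi & Sturtevant (2026) ask for one model with the highest average value subject to admissibility. This objective can also be met without labels.

**Theorem 2.** *Let $\rho$ have congestion at most $\kappa$, and let some admissible $h^\circ\in\mathcal H$ satisfy $\Pr_\rho[|R(h^\circ,x)|>T]\le\varepsilon$. With the expansions of Corollary 1 and $O(D^2(d+\log\frac1\delta)/\varepsilon^2)$ unlabeled samples from $\rho$, one can find a single $h\in\mathcal H$ such that, with probability at least $1-\delta$, the heuristic $\tilde h=\min(h,D)$ satisfies*
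$$\Pr_{x\sim\rho}\bigl[\tilde h\le h^*\text{ on }P(x)\bigr]\ge1-3\varepsilon,\qquad \mathbb E_\rho\,\tilde h\ \ge\sup_{h'\in\mathcal H\text{ admissible}}\mathbb E_\rho\,h'-\varepsilon.$$

ReLU networks with $W$ weights, $L$ layers and a rounded scalar output have $d=O(WL\log W)$ (Bartlett et al., 2019). If such a network can represent $h^*$, then Proposition 2 and Markov's inequality allow $T=(D+1)\bar\kappa/\varepsilon$. When $G$ is an abstract graph, Theorem 2 therefore learns its PDB without building it. On a Ramanujan graph, this takes $\tilde O(WL)\cdot\mathrm{poly}(\log n,1/\varepsilon)$ expansions.

**Goal-dependent heuristics.** To let the goal vary, use the graph on pairs $(v,z)$ in which moves change only $v$ and $\Gamma$ consists of the pairs $(z,z)$. The results apply whenever goals can be drawn uniformly. If $G$ is vertex-transitive, $\bar\kappa$ is unchanged.

### 3.3 Lower bounds

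The following results apply to every learner that obeys Assumption 1, even with unlimited computation and full knowledge of $\mathcal H$. All graphs have one goal, and A\* uses any fixed tie-breaking rule.

**Theorem 3.** *Let $d,\lambda,\tau$ be powers of two, with $\tau\ge4$. There are a class $\mathcal H$ of pseudo-dimension at most $d$, a distribution $\rho$, and a random graph with $b=2$ and $D=O(\log^2(d\lambda\tau))$, with these properties.*

1. *The congestion of $\rho$ is always at most $\kappa=4(D+1)\lambda$. Some admissible member of $\mathcal H$ always has contours of size at most $T=O(D\tau)$ on the support of $\rho$.*
2. *If a learner makes at most $d\lambda\tau/1080$ expansions, then A\* with its output solves $x\sim\rho$ within $2T$ expanded states with probability at most $1/5$.*

Thus $\Omega(\kappa\,dT/D^2)$ expansions are necessary. When depth and congestion are polylogarithmic, and degree and accuracy are constant, the worst-case cost of learning is $\tilde\Theta(dT)$.

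**Theorem 4.** *In each statement below, $b\le3$, the class $\mathcal H$ has pseudo-dimension one, and $\rho$ has congestion $O(D)$. In every graph of the family, some admissible member of $\mathcal H$ has contours of size at most $2D$ on the support of $\rho$.*

1. *(Perfect admissibility.) For $r,s\ge1$ and $D=r+s+3$, there is a family of graphs containing a graph $G_0$ with $|B_D|<2^{D+1}$, with the following property. Suppose a learner makes at most $2^s/6$ expansions and, on each graph, outputs an admissible heuristic with probability at least $2/3$. Then on $G_0$, A\* with its output expands at least $2^{r-1}$ states in expectation.*
2. *(A single hypothesis.) For $m\ge2$ and $D=2m+1$, there is a family of graphs with the following property. Suppose a learner makes at most $2^{m-2}$ expansions and outputs a member of $\mathcal H$. Then on some graph, with probability at least $1/2$, A\* with its output expands at least $2^{m-1}$ states.*

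By the first part, perfect admissibility can force the product of training cost and search cost to be $\Omega(|B_D|)$. By the second, Theorem 2 cannot be extended from average value to search effort. On both families, Corollary 1 makes training and search polynomial in $D$.

## 4 Training Framework

A state reached from a goal by $t$ backward moves has $h^*\le t$, so every admissible heuristic satisfies this upper bound. The difficulty is to obtain such constraints on the right states.

**Why scrambles do not suffice.** Consider a layered graph in which half of each layer is "true" and half is "false". Each true state has one predecessor of each kind, and each false state has two false predecessors. A backward random walk of length $t$ ends at a true state with probability at most $2^{-t}$. A heuristic can therefore pass exponentially many scramble tests while overestimating on half of a deep layer.

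**Removing duplicates by search.** The bias arises because some states are generated in many ways. We use the learned heuristic to give each state at most one parent per level.

The procedure $\mathrm{Search}(h,x,c)$ computes the layers $A_0(h,x,c),\dots,A_c(h,x,c)$ in order. It fails as soon as a layer has more than $2T$ states, or if the last layer contains no goal. Otherwise it returns the first $c$-bounded walk of length $c$ from $x$ to a goal, in the lexicographic order of moves. It makes at most $2Tc$ expansions.

Stage $k$ of training produces a heuristic $h_k$. These heuristics define a forest with levels $F_0=\Gamma,F_1,\dots,F_D$. A state $y$ belongs to $F_k$ if $\mathrm{Search}(h_k,y,k)$ returns a walk whose second state lies in $F_{k-1}$. That state is the parent of $y$. Occurrences of a state at different levels count as different nodes. The children of a node can be found with $b$ searches, and $F_k\subseteq B_k$ however poor the heuristics are.

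**Sampling a level.** We start $M$ particles at independent random goals. At each level, we list the children of all particles, with multiplicity, and draw $M$ new particles independently and uniformly from this list. Let $\mu_k$ be the law of the first particle at level $k$. If a list is empty, we return a goal instead.

Let $\nu_k$ be the law of a uniformly random predecessor of $u\sim\mu_{k-1}$, or of $u$ itself if it has none. Both $\mu_k$ and $\nu_k$ are supported on $B_k$. Sampling $\nu_k$ needs only $h_1,\dots,h_{k-1}$.

**Strengthening the heuristic.** Stage $k$ first adds the constraints $(v,k-1)$ for samples $v\sim\mu_{k-1}$. It then considers searches from $x\sim\nu_k$ with bound $k$, one layer at a time. For each layer, it samples nodes on the surviving walks and asks $\mathrm{Fit}$ to cut as many as possible. The result joins the running maximum, until no feasible hypothesis cuts a noticeable fraction.

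Errors do not compound across stages, for two reasons. Every constraint is true, so no admissible heuristic is ever excluded. Also, the sampler gives each node outside a controlled exceptional part of the forest probability at least $1/(e|B_k|)$, with the same constant $e$ at every depth.

**Testing a given heuristic.** Running the sampler with a fixed heuristic gives a test that needs neither $\mathcal H$ nor $\mathrm{Fit}$.

**Theorem 5.** *There is a test that, given a heuristic $h$, makes $T\log\frac2\delta\cdot\mathrm{poly}(b,D,\kappa,1/\varepsilon)$ expansions and evaluations of $h$, and behaves as follows.*

1. *It rejects only after finding $y\in B_D$ such that $h$ overestimates somewhere on $P(y)$ or $|R(h,y)|>T$.*
2. *Suppose that, for some $\rho$ of congestion at most $\kappa$, the probability that $h$ overestimates somewhere on $P(x)$ exceeds $\varepsilon$. Then the test rejects with probability at least $1-\delta$.*

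By Lemma 1, acceptance is a statistical certificate that A\* with $h$ is optimal on a $1-\varepsilon$ fraction of start states.

## 5 Conclusion and Future Work

Strong, nearly admissible heuristics can be learned without solved instances. In shallow graphs with low congestion, the cost is essentially the dimension of the class times the cost of one search with its best admissible member.

The results are asymptotic, and we report no experiments. The polynomials have high degree, so the bounds give no numerical saving at the size of Rubik's Cube. The learner needs backward moves and an exact fitting oracle, which gradient descent only approximates. Our measure of effort gives no credit for favorable tie-breaking. The best exponent of $\kappa$ and the smallest possible number of hypotheses in $\hat h$ remain open.

# Appendix

## A Related Work

Sakaue & Oki (2022) and Futuhi & Sturtevant (2026) prove uniform convergence for the performance of A\*. They do not bound the search needed to obtain training data or to find a good heuristic. Ernandes & Gori (2004) introduced probabilistic admissibility, using solved examples. Agostinelli et al. (2021) and Sahay (2026) correct self-trained heuristics on sampled states, so their conclusions depend on how well those states cover the ones that matter. Barral et al. (2026) and Le & Ngo (2026) obtain perfect admissibility through special architectures. Orseau et al. (2026) bound the search effort of bootstrapped policies, but do not aim at optimal solutions.

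Several of our tools are known. Defining a tree by a computable parent rule is reverse search (Avis & Fukuda, 1996). The sampler is a form of "go with the winners" (Aldous & Vazirani, 1994), which Mhammedi & Cohan (2026) apply to exploration. Lemma 2 adapts the conditional particle argument of Andrieu et al. (2018) and Huggins & Roy (2019).

Congestion is a distribution-mismatch coefficient in the sense of Kakade & Langford (2002). Training backward by levels follows Bagnell et al. (2003). Those methods are given their covering distributions, whereas ours constructs them from its own imperfect heuristics. The oracle is one-sided, as in reliable learning (Kalai et al., 2012), and its repeated use is a greedy covering argument (Blumer et al., 1989). The use of random names in Theorem 3 follows Childs et al. (2003).

## B Pseudocode for the Learning Algorithm

Set
$$K=\lceil 3D/\eta\rceil,\qquad M=KD,\qquad \theta=\frac{\varepsilon}{2bD},\qquad \gamma=\frac{\eta\theta}{27bD^2},$$
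$$\Lambda=1+D\ln b,\qquad I=\lfloor\Lambda/\gamma\rfloor+1,\qquad J=D^2I,\qquad \xi=\frac{\eta}{9J}.$$
Take $m_0$ and $m_1$ from Proposition 1, with failure probability $\delta/(D+J)$.

**Algorithm 1.** Start with $\bar h=0$ and $Z=\emptyset$. For each stage $k=1,\dots,D$:

1. Add $(v,k-1)$ to $Z$ for $m_0$ independent draws $v\sim\mu_{k-1}$. Set $h_{k,0}=\bar h$.
2. For each phase $j=1,\dots,k$:
   1. Repeat the following round at most $I$ times. Draw a list $Q$ of $m_1$ independent targets, and let $h=\mathrm{Fit}(Z,Q)$. If $h$ cuts fewer than $2\gamma m_1$ targets, end the phase. Otherwise *accept* $h$ and set $\bar h\leftarrow\max(\bar h,\min(h,k))$.
   2. At the end of the phase, set $h_{k,j}=\bar h$.
3. Set $h_k=\bar h$.

Return $\hat h=h_D$.

**Drawing a target in phase $(k,j)$.** Define $U_j(x)=A_j(h_{k,j-1},x,k)$ if $|A_i(h_{k,j-1},x,k)|\le2T$ for all $i<j$. Otherwise let $U_j(x)=\emptyset$. This set stays fixed during the phase.

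1. Draw $x\sim\nu_k$, and draw $v$ uniformly from $U_j(x)$.
2. Draw a uniformly random walk $x=v_0,\dots,v_j=v$ among those that are $k$-bounded for the current $\bar h$.
3. Draw $i$ uniformly from $\{1,\dots,j\}$ and return $(v_i,k-i)$.

If a set to be sampled is empty, return $(z,0)$ for a goal $z$. No heuristic cuts this pair. Since $\bar h\ge h_{k,j-1}$, the walk can be drawn by dynamic programming on the layers already computed.

## C Proofs of the Upper Bounds

**Proof of Lemma 1.** Until a goal is selected, OPEN contains a state of $P(x)$ with its optimal $g$-cost (Hart et al., 1968). That state has $f\le h^*(x)$, and hence so does every selected state. In particular, the returned path is optimal.

Each $g$-cost comes from a chain of earlier selections, which forms an $h^*(x)$-bounded walk. So every expanded state lies in $R(h,x)$. A state is expanded again only with a smaller $g$-cost in $\{0,\dots,h^*(x)\}$. ∎

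### C.1 Coverage of the sampler

Fix arbitrary heuristics $h_1,\dots,h_D$ and their forest. Let $N_j(u)$ be the number of descendants of a node $u$ in $F_j$. Call $u\in F_i$ *heavy* if $N_j(u)>K|B_j|/|B_i|$ for some $j$ with $i<j\le D$.

**Lemma 2.** *At most $\eta|B_i|/3$ nodes of $F_i$ are heavy. If $y\in F_k$ has no heavy proper ancestor, then $\mu_k(y)\ge1/(e|B_k|)$.*

*Proof.* For each $j$ we have $\sum_{u\in F_i}N_j(u)=|F_j|\le|B_j|$. So at most $|B_i|/K$ nodes exceed the threshold for that $j$. Summing over $j$ proves the first claim.

Let $y_0,\dots,y_k=y$ be the line of ancestors of $y$. Write $C_0=\Gamma$, and let $C_i$ be the list from which the particles at level $i$ are drawn. Tag each entry with the index of the particle that produced it.

For indices $l_0,\dots,l_{k-1}\in\{1,\dots,M\}$ and $l_k=1$, consider the event that particle $l_i$ at level $i$ is $y_i$ for every $i$, with tag $l_{i-1}$ when $i\ge1$. These $M^k$ events are disjoint, and each implies that the output is $y$. By symmetry, each has probability $\tilde{\mathbb E}\prod_{i=0}^k|C_i|^{-1}$. Here $\tilde{\mathbb E}$ refers to the process in which particle 1 is set to $y_i$ at every level $i$, while the other particles are drawn as usual.

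Put $Y_i=|C_0|\prod_{s=1}^i(|C_s|/M)$ and $z_i=\tilde{\mathbb E}Y_i$. Jensen's inequality gives
$$\mu_k(y)\ge\tilde{\mathbb E}[1/Y_k]\ge1/z_k.$$

For $i<j\le k$, let $\bar N_{i,j}$ be the average of $N_j$ over the particles at level $i$, and let $\Psi(i,j)=\tilde{\mathbb E}[Y_i\bar N_{i,j}]$. Since $\bar N_{j-1,j}=|C_j|/M$, we have $z_j=\Psi(j-1,j)$. Given the earlier levels, a freely drawn particle at level $i\ge1$ has expected $N_j$-value $M\bar N_{i-1,j}/|C_i|$. Separating particle 1 from the others gives
$$\Psi(i,j)\le\frac{z_iN_j(y_i)}M+\Psi(i-1,j),\qquad \Psi(0,j)\le\frac{z_0N_j(y_0)}M+|F_j|.$$
No $y_i$ with $i<k$ is heavy, and $K/M=1/D$. Therefore
$$\frac{z_j}{|B_j|}\le1+\frac1D\sum_{i<j}\frac{z_i}{|B_i|}.$$
Since $z_0=|B_0|$, induction yields $z_j/|B_j|\le(1+1/D)^j\le e$. ∎

### C.2 Progress within a stage

Conditionally on the past, each batch drawn by Algorithm 1 is i.i.d. There are $D$ batches of constraints and at most $J$ batches of targets. By Proposition 1, the following both hold with probability at least $1-\delta$. We assume them in this subsection and the next.

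- **(E1)** For $t<D$, every $h\in\mathcal H$ that cuts none of the constraints drawn from $\mu_t$ has $\mu_t\{v:h(v)>t\}\le\xi$.
- **(E2)** In every round, the fraction of $Q$ cut by each $h\in\mathcal H$ is within $\gamma$ of the probability that $h$ cuts a target.

Fix an admissible $h^\circ\in\mathcal H$ and a stage $k$. Define
$$\sigma_j(x)=\frac{\bigl|\bigl(U_j(x)\cap A_j(h_{k,j},x,k)\bigr)\setminus A_j(h^\circ,x,k)\bigr|}{|U_j(x)|},$$
with $0/0=0$. Call $x$ *loose at stage $k$* if $\sigma_j(x)>\theta$ for some $j\le k$.

**Lemma 3.** *A state $x\sim\nu_k$ is loose at stage $k$ with probability at most $\eta/(9b)$.*

*Proof.* Consider phase $(k,j)$. Let $n(x,v)\le b^D$ count the walks of length $j$ from $x$ to $v$ that are $k$-bounded for the current $\bar h$. With $H_n=1+\frac12+\dots+\frac1n$ and $H_0=0$, define
$$\Phi=\mathbb E_{x\sim\nu_k}\Bigl[\frac1{|U_j(x)|}\sum_{v\in U_j(x)}H_{n(x,v)}\Bigr]\in[0,\Lambda].$$

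Suppose $h$ is accepted. Fix $x$ and $v$ with $n=n(x,v)>0$, and suppose that $a$ of the $n$ walks contain a pair $(v_i,k-i)$ with $i\ge1$ that $h$ cuts. The function $\min(h,k)$ cuts the same pairs, so the update removes these walks. The term $H_n$ then falls by at least $a/n$. This is at least the probability, given $x$ and $v$, that $h$ cuts the target. By (E2), $\Phi$ falls by at least $\gamma$.

Hence fewer than $I$ rounds accept, and the phase ends with a round that does not. Each $\mu_t$ is supported on $B_t$, so $h^\circ$ cuts no pair of $Z$. In that last round, $h^\circ$ therefore cuts fewer than $2\gamma m_1$ targets. By (E2), it cuts a random target with probability less than $3\gamma$.

Every $x$ in the support of $\nu_k$ has $h^\circ(x)\le k$. If $v\notin A_j(h^\circ,x,k)$, then every walk of length $j$ from $x$ to $v$ contains a pair $(v_i,k-i)$ with $i\ge1$ that $h^\circ$ cuts. Such a position is chosen with probability at least $1/D$. It follows that $\mathbb E\,\sigma_j(x)\le3\gamma D$. By Markov's inequality and a union bound over $j$, the probability of being loose is at most $3\gamma D^2/\theta=\eta/(9b)$. ∎

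**Lemma 4.** *Let $x\in S_k$ have $r=|R(h^\circ,x)|\le T$, and suppose $x$ is not loose at stage $k$. Then every $h\ge h_k$ satisfies $|A_j(h,x,k)|\le2T$ for all $j$, and $|R(h,x)\setminus R(h^\circ,x)|\le\varepsilon r$.*

*Proof.* We show by induction on $j$ that
$$|A_j(h_{k,j},x,k)\setminus A_j(h^\circ,x,k)|\le\varepsilon r/D.$$
Since $|A_j(h^\circ,x,k)|\le r$, this also gives $|A_j(h_{k,j},x,k)|\le2r$.

For $j=0$, both layers are $\{x\}$. For $j\ge1$, we have $h_{k,j-1}\ge h_{k,i}$ for all $i<j$, so the earlier layers of $h_{k,j-1}$ have at most $2r\le2T$ states. Thus $U_j(x)=A_j(h_{k,j-1},x,k)$. This set contains $A_j(h_{k,j},x,k)$ and has at most $2br$ states. The difference above therefore has size at most $\theta\cdot2br=\varepsilon r/D$.

Replacing $h_{k,j}$ by $h$ can only shrink layer $j$. Summing over $j=1,\dots,k$ completes the proof. ∎

### C.3 Proof of Theorem 1

**The exceptional set.** Let $X\cap S_t$ consist of the states $y\in S_t$ of the following three kinds.

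1. The state $y$ is a heavy node of $F_t$.
2. We have $t\ge1$ and $\nu_t(y)\ge1/(eb|B_t|)$, and $y$ is loose at stage $t$.
3. We have $\mu_t(y)\ge1/(e|B_t|)$ and $\hat h(y)>t$.

Lemma 2 bounds the number of the first kind by $\eta|B_t|/3$. Lemma 3 bounds the second by $e\eta|B_t|/9$.

If $\hat h(y)>t$, then $h(y)>t$ for some $h$ accepted at a stage $k>t$. This $h$ satisfied the constraints drawn from $\mu_t$. By (E1), $\mu_t\{\hat h>t\}\le J\xi=\eta/9$. So the third kind also numbers at most $e\eta|B_t|/9$, and $X$ is $\eta$-thin.

**Induction along the canonical path.** Let $x\in S_k$ satisfy $|R(h^\circ,x)|\le T$ and $P(x)\cap X=\emptyset$. Write $P(x)=y_k,\dots,y_0$, where $y_t\in S_t$. Since $h^\circ$ is admissible, a $t$-bounded walk from $y_t$ extends backward along $P(x)$ to a $k$-bounded walk from $x$. Hence $|R(h^\circ,y_t)|\le T$ for all $t$.

We claim that each $y_t$ belongs to $F_t$, with parent $y_{t-1}$ when $t\ge1$, and that
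$$\mu_t(y_t)\ge\frac1{e|B_t|},\qquad \hat h(y_t)\le t.\tag{2}$$
This holds for $t=0$. Suppose it holds below $t$. Then
$$\nu_t(y_t)\ge\frac{\mu_{t-1}(y_{t-1})}b\ge\frac1{eb|B_t|}.$$
As $y_t\notin X$, it is not loose at stage $t$. By Lemma 4, no layer of $\mathrm{Search}(h_t,y_t,t)$ has more than $2T$ states.

The path $y_t,\dots,y_0$ is $t$-bounded for $h_t$. Indeed, $h_t\le t$ everywhere by truncation, and $h_t(y_s)\le\hat h(y_s)\le s$ for $s<t$. This path is also the lexicographically first walk of length $t$ from $y_t$ to a goal. So the search returns it, and $y_t$ is a child of $y_{t-1}$.

None of $y_0,\dots,y_{t-1}$ is heavy, so Lemma 2 gives the first inequality in (2). The second follows because $y_t$ is not of the third kind. This proves the claim, and thus $\hat h\le h^*$ on $P(x)$. The bound on $R(\hat h,x)$ is trivial for $k=0$, and otherwise follows from Lemma 4 with $h=\hat h$.

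If $h^\circ$ is a maximum of $r$ admissible members, a union bound replaces $3\gamma$ by $3r\gamma$ in Lemma 3. Nothing else changes, which proves the remark after the theorem.

**Cost.** Drawing one constraint or target takes $O(bDM)$ searches, and hence $O(bD^2MT)$ expansions. There are at most $Dm_0+Jm_1$ draws. Up to logarithmic factors in $b$, $D$, $1/\varepsilon$ and $1/\eta$, the total is
$$T\bigl(d+\log\tfrac1\delta\bigr)\,b^7D^{16}\varepsilon^{-3}\eta^{-4}.$$
We have not optimized these exponents. ∎

### C.4 Proofs of the remaining upper bounds

**Proof of Proposition 2.** If $v\in S_t$ lies on an optimal path from $x\in B_D$, then $x$ reaches $v$ within $D-t$ moves. This has probability at most $\beta_{D-t}/|B_D|\le\bar\kappa/|B_t|$, which bounds the congestion. The contour $R(h^*,x)$ is the union of the optimal paths from $x$, so summing over $v$ bounds its expected size.

Rubik's Cube has a vertex-transitive graph with more than $4.325\times10^{19}$ states and diameter $20$ (Rokicki et al., 2013). Every state has an optimal move sequence that never turns a face twice in a row and turns opposite faces consecutively only in one fixed order. The numbers of such sequences satisfy $c_0=1$, $c_1=18$, $c_2=243$, and $c_i=12c_{i-1}+18c_{i-2}$ for $i\ge3$. By induction, $c_i\le1.364\cdot13.35^i$. Hence $\beta_i=|B_i|\le1.475\cdot13.35^i$, and
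$$\bar\kappa\le\frac{1.475^2\cdot13.35^{20}}{4.325\times10^{19}}<1700.$$

In a Ramanujan graph of fixed degree $b\ge3$, all but $o(n)$ vertices lie within distance $\log_{b-1}n+3\log_{b-1}\log n$ of any given vertex (Lubetzky & Peres, 2016). Let $D$ be this distance, rounded up. Since $\beta_i\le3(b-1)^i$, we obtain $\bar\kappa\le9(b-1)^D/|B_D|=O(\log^3n)$. ∎

**Proof of Theorem 2.** Run Algorithm 1 with $\eta=\varepsilon/((D+1)\kappa)$ and failure probability $\delta/2$, and keep its final list $Z$. Let $Q$ consist of independent pairs $(x,t)$, with $x\sim\rho$ and $t$ uniform in $\{0,\dots,D-1\}$. Return $h=\mathrm{Fit}(Z,Q)$.

A heuristic $h'$ cuts such a pair with probability $\mathbb E_\rho\min(h',D)/D$. Every admissible $h'\in\mathcal H$ is feasible and is at most $D$ on $B_D$. Proposition 1, with accuracy $\varepsilon/(2D)$ and failure probability $\delta/2$, now gives the bound on the average value.

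By (E1), the states $y\in S_t$ with $\mu_t(y)\ge1/(e|B_t|)$ and $\tilde h(y)>t$ form an $\eta$-thin set $X'$. By (2), $\tilde h\le h^*$ on $P(x)$ whenever $|R(h^\circ,x)|\le T$ and $P(x)$ avoids $X\cup X'$. By (1), these conditions fail with probability at most $3\varepsilon$. ∎

**Proof of Theorem 5.** Set $\eta=\varepsilon/((D+1)\kappa)$, and define the forest with $h_1=\dots=h_D=h$. Say that $y$ *passes at level $k$* if $\mathrm{Search}(h,y,c)$ succeeds for some $c\le k$. The test draws $\lceil(6b/\eta)\ln(1/\delta)\rceil$ states from each $\nu_k$, and rejects if any does not pass at its level.

If $y\in B_k$ has $h\le h^*$ on $P(y)$ and $|R(h,y)|\le T$, then the search with $c=h^*(y)$ succeeds. This proves the first statement.

If some $\nu_k$ gives probability more than $\eta/(6b)$ to states that do not pass, the test rejects with probability at least $1-\delta$. Suppose that no $\nu_k$ does. Let $X\cap S_t$ consist of the states of $S_t$ that are heavy in $F_t$, together with those that have $\nu_t(y)\ge1/(eb|B_t|)$ and do not pass at level $t$. Since $\frac13+\frac e6<1$, this set is $\eta$-thin.

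Let $P(x)=y_k,\dots,y_0$ avoid $X$, and repeat the induction for (2) with $h$ in place of $\hat h$. As before, $\nu_t(y_t)\ge1/(eb|B_t|)$, so $y_t$ passes. Because $h^*(y_t)=t$, the successful search has $c=t$. Thus $h(y_t)\le t$, the canonical path is $t$-bounded, and the search returns it. Lemma 2 completes the step. By (1), $h$ overestimates on $P(x)$ with probability at most $\varepsilon$, contrary to the hypothesis of the second statement. ∎

## D Proofs of the Lower Bounds

An *in-tree* is a complete binary tree directed toward its root, and an *out-tree* is one directed away from it. The classes below take only the values $0$ and $D+1$. Two states cannot both occur in a shattered set if the sets of hypotheses that vanish on them are nested or disjoint. This observation gives all the stated pseudo-dimensions.

### D.1 Proof of Theorem 3

**The graph.** Write $\tau=2^m$ and $p=\tau^4$. There are $d$ *blocks*, each with $\lambda$ independent *components*. A component has layers $0,\dots,m$ of *hubs*. Each layer has $p$ true hubs and $p$ false hubs, whose names are permuted uniformly at random.

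Every hub below layer $m$ has two *slots*, filled by *feeders* from the next layer. A true hub has one true and one false feeder, and a false hub has two false feeders. These are assigned by four independent uniform bijections per layer. Each hub's two slots are ordered at random. Thus a true feeder fills one slot, and a false feeder fills three.

Every hub above layer $0$ is the root of an out-tree with $\tau$ leaves. For each slot that it fills, a distinct random leaf has an edge to the owner of the slot. The layer-0 hubs of all components are the leaves of one in-tree, whose root is the goal.

In block $i$, one uniformly random component is *marked*, and a secret $\omega_i\in\{1,\dots,2^\ell\}$ is chosen uniformly. The block has $p$ start states, each the root of an out-tree with $2^\ell$ leaves. In each of these trees, leaf $\omega_i$ has an edge to a true layer-$m$ hub of the marked component, with a different hub for each tree. Let $\rho$ be uniform on the $dp$ start states.

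**The parameters.** Each start state has a unique path to the goal, of length
$$D=\ell+1+m(m+1)+\log_2(2pd\lambda).$$
Set $T=D+1+2m\tau$, and take the least $\ell$ for which $2^\ell\ge20T$. Then $D=O(\log^2(d\lambda\tau))$.

Let $h_\omega$ equal $D+1$ on the start trees of each block $i$, except on the branch to leaf $\omega_i$. Let it be $0$ elsewhere, and let $\mathcal H$ consist of all these functions. A shattered set has at most one state per block, so the pseudo-dimension is at most $d$. For the actual secrets, $h_\omega$ is admissible and its contours have size at most $T$.

Outside the in-tree, the $dp$ solution paths are disjoint, and $|B_t|\le4(D+1)pd\lambda$. A node at depth $t$ of the in-tree lies on at most a $2\lambda/2^t$ fraction of the paths, and there $|B_t|<2^{t+1}$. So the congestion is at most $4(D+1)\lambda$.

**Opening a component.** Suppose the learner makes at most $q$ expansions and never repeats one. A hub counts as seen once any node of its tree is seen. A component becomes *open* at the first expansion inside it that does one of the following.

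1. It reveals an edge from a leaf to a hub, by expanding a leaf not already known to have one.
2. It expands a hub and reveals a feeder that was already seen, or the same feeder twice.
3. It expands a true hub in layer $m$.
4. It is the $\lceil\tau/20\rceil$-th expansion in the component.

We tell the learner when a component opens, which can only help it. Until then, each hub seen has a unique *address*, namely a layer-0 hub followed by a sequence of slots. A leaf is specified by an address and its offset, modulo $\tau$, from the leaf through which that hub was found.

Fix a list of at most $\lceil\tau/20\rceil$ expansions specified in this way, and consider one of them.

- It triggers event 1 with probability at most $2/(\tau-1)$, since a hub has at most two other linked leaves.
- Two distinct slots receive the same feeder with probability at most $1/p$. So two distinct addresses lead to the same hub with probability at most $m/p$, and event 2 has probability at most $2\tau m/p$.
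- Event 3 requires the true slot to be chosen in every layer, which has probability at most $2^{-m}$.

These bounds sum to at most $5/\tau$. So with probability at least $3/4$, no earlier expansion in the list triggers any of the three events.

Given that none does, the names and entry leaves seen above layer $0$ are uniformly random, subject to the names being distinct. They are independent of the types, the feeder assignments and the offsets. Conditioning on the learner's history thus affects these variables only through the event that nothing has been triggered. Hence each expansion in an unopened component triggers one of events 1–3 with conditional probability at most $\frac43\cdot\frac5\tau<\frac7\tau$. Event 4 opens at most $20q/\tau$ components. The expected number of open components is therefore at most $27q/\tau$.

**Finding a secret.** Call a block *exposed* once its marked component, or at least half of its components, are open. Before then, the mark is uniform among the unopened components and is independent of whether the next expansion opens one. So each opening in an unexposed block finds the mark with probability at most $2/\lambda$. The second kind of exposure takes at least $\lambda/2$ openings. The expected number of exposed blocks is thus at most
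$$\frac4\lambda\cdot\frac{27q}\tau\le\frac d{10}.$$

If block $i$ is not exposed, the learner has seen none of its start trees, and $\omega_i$ is uniform given the learner's history. Until A\* reaches leaf $\omega_i$, it expands the leaves of a start tree in an order that does not depend on $\omega_i$. It therefore succeeds within $2T$ states with probability at most $2T/2^\ell\le1/10$. Adding the probability that the start state lies in an exposed block gives $1/5$. ∎

### D.2 Proof of Theorem 4

**Perfect admissibility.** Let $G_0$ be an in-tree of depth $D$ rooted at the goal, in which each leaf also has an edge to the root of its own out-tree of depth $r$. Let $\rho$ be uniform on the leaves of the in-tree. For an out-tree leaf $w$ and a state $u\in S_s$, form $G_{w,u}$ by adding the edge $(w,u)$.

Let $h_0$ be $0$ on the in-tree and $D+1$ on the out-trees. Obtain $h_w$ by lowering it to $0$ on the branch to $w$. These functions form $\mathcal H$. The congestion is $O(1)$ in every graph, and the corresponding $h_0$ or $h_w$ is admissible with contours of size at most $2D$.

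Choose $w$ and $u$ uniformly, and run the learner on $G_0$ and $G_{w,u}$ with the same random choices. The runs agree unless the run on $G_0$ expands $w$ or $u$, which has probability at most $1/6$. So with probability at least $1/2$, the output on $G_0$ is admissible for $G_{w,u}$.

In that case, let $x$ be the start state whose out-tree contains $w$. Every state on the path from $x$ to $w$ has $f\le r+s+2=D-1$. On $G_0$, A\* selects the goal only with $f=D$, so it expands $w$ first. Since $w$ is uniform, A\* expands at least half of the $2^r$ out-tree leaves in expectation.

**A single hypothesis.** Take a path of length $D$ from the only start state $x$ to the goal. Add an edge from $x$ to the root of an out-tree of depth $2m$. For each of the $2^m$ nodes $w$ at depth $m$, form $G_w$ by deleting the two edges that leave $w$. The congestion is $D+1$.

Let $h_w$ be $0$ on the path, on $w$, and on the ancestors and descendants of $w$ in the original tree. Let it be $D+1$ elsewhere. These functions form $\mathcal H$, and all are admissible in every graph.

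In $G_w$, the contour of $h_w$ has $D+m+2\le2D$ states. For $w'\ne w$, A\* with $h_{w'}$ expands all $2^{m-1}$ descendants of $w'$ at depth $2m-1$, since they have $f=2m<D$.

Only an expansion of $w$ distinguishes $G_w$ from the graph with no deleted edges. For uniformly random $w$, a learner with $2^{m-2}$ expansions therefore outputs $h_w$ with probability at most $\frac14+2^{-m}\le\frac12$. ∎
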